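# Fusion Scheduling versus Sensor Selection in Processing Networks: A Sharp Factor e for Scalar Systems over Reliable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the processing networks of Ballotta, Schenato and Carlone, a central station fuses the sensors one after another, and every measurement waits for the whole batch. It can therefore pay to switch sensors off. A station that reads each sensor only when its turn comes avoids part of this wait. We bound the factor by which this, or any other data-independent fusion schedule, can reduce the error of the best static selection. First, for scalar systems with reliable links and arbitrary heterogeneous single-rate sensors, the worst-case factor is exactly $e$. Second, if the sensors may also transmit all intermediate outputs of their preprocessing at no cost, it is exactly $e^2$, provided that precision is concave in the preprocessing time and that communication and fusion delays are constant. Third, for multivariate systems with $\|A\|\le1$ and process noise covariance $Q\succ0$, allowing packet loss, it lies between $\kappa$ and $(1+\sqrt\kappa)^2$, where $\kappa=\operatorname{tr}Q/\lambda_{\min}(Q)$. For unstable systems, either a second state or lossy links can make it unbounded.

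## I. Introduction

Networked estimators spend time on computation as well as on communication. Smart sensors refine their samples before sending them, and a central station then works through the incoming streams. Meanwhile, the monitored system keeps moving.

Ballotta, Schenato and Carlone [1], [2] model these effects as a *processing network*. In their model fusion is sequential, and the sum of the fusion times of all active sensors is added to the age of every measurement. They conclude that additional sensors can increase the error, and they optimize a fixed sensor subset together with the preprocessing delays.

Sequential fusion does not force all measurements to wait equally long. The sensor fused last can be read just before its turn, and the order can change over time. We ask how far the optimum of [1] can be improved in this way.

**Related work on processing networks** has considered adaptive designs. Ballotta, Peserico, Zanini and Dini [3] use reinforcement learning to switch sensors between raw, processing and sleep modes in a variant of the model, and report numerical improvements. Moeller and Krishnamachari [4] trade the scope of a synchronized snapshot against its age, and leave observations of mixed ages outside their comparison. We know of no earlier bound on what static selection loses against schedules under additive fusion delays.

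**Related work on scheduling and selection** includes performance bounds for scheduling Kalman filters [5], the choice of observations under a delivery deadline [6], and the inapproximability of budgeted sensor selection [7]. We borrow two classical tools. One is Edmonds' vector of marginal gains of a submodular function [8]. The other is an index which, without process noise, reduces to that of discounted scheduling [9], [10]. For identical sensors and no process noise, the constant $e$ comes from the same calculation as the ratio of welfare to monopoly revenue for an exponential distribution (see [11]). The difficulty here is to keep that constant with process noise, unequal latencies and indivisible fusion times.

**This paper establishes three results.** First, for scalar systems with reliable links, scheduling gains at most a factor $e$, and this is sharp (Section III). An index rule finds a subset with this guarantee against any given order (Section V).

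Second, we also lift the restriction to one message per sample. With constant communication and fusion delays and concave precision, the sharp factor becomes $e^2$. If the scalar system is not unstable, the factor is at most $1+\sqrt2$ even without concavity (Section III-B).

Third, for nonexpansive multivariate systems with possibly lossy links, we determine the worst-case gain to leading order in $\kappa$. Two examples show that no constant bound survives if instability is combined with a second state or with packet loss (Section IV).

## II. Fusion Scheduling: Problem Formulation

### A. Network Model

We use the single-rate model of [1].

**Dynamical system.** The state $x_k\in\mathbb R^n$ obeys
$$x_{k+1}=Ax_k+w_k,\qquad w_k\sim\mathcal N(0,Q),\quad Q\succ0 .$$

**Sensors.** Sensor $i\in\{1,\dots,V\}$ measures $C_ix_k$ in Gaussian noise of covariance $R_i\succ0$. The measurement reaches the station after $d_i$ steps of preprocessing and communication. It is received if a Bernoulli variable $\xi_i$ with mean $\lambda_i$ equals one. All noises and losses are independent across sensors and time. Links are *reliable* if all $\lambda_i=1$.

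**Fusion station.** Fusing the stream of sensor $i$ takes $f_i$ steps. The delays $d_i,f_i$ are nonnegative integers, and $f(S)=\sum_{i\in S}f_i$.

**Performance metric.** Suppose the current estimate uses the samples of sensor $i$ whose age is at least a *lag* $\theta_i$, with $\theta_i=\infty$ for unused sensors. The measurement update with a sensor set $S$ is
$$\mathcal U_S(X)=\min_{(K_i)}\ \mathbb E\Big[MXM^T+\sum_{i\in S}\xi_iK_iR_iK_i^T\Big],\qquad M=I-\sum_{i\in S}\xi_iK_iC_i . \tag{1}$$
Completing the square shows that the minimum over deterministic gains exists in the semidefinite order. It is the update of [1, App. D], and with reliable links it is the Kalman update. The covariance at age $s$ satisfies
$$\Pi(s)=\mathcal U_{\{i:\,\theta_i\le s\}}\big(A\Pi(s+1)A^T+Q\big). \tag{2}$$
We start from $\Pi(T)=0$ and let $T\to\infty$. Then $\operatorname{tr}\Pi(0)$ increases to the steady-state cost $p(\theta)\in(0,\infty]$ of [1, Thm. 2]. By (1), the update is monotone in $X$, and decreasing a lag cannot increase the covariance.

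### B. Selection and Scheduling

A *static selection* $S$ has lags $\theta_i=d_i+f(S)$ for $i\in S$, as in [1]. Let $p_{\rm sel}$ be the least cost of a static selection.

**Definition 1.** A *fusion schedule* produces the estimate for time $k$ by a sequence of non-overlapping visits to sensors, ending by time $k$. A visit to sensor $i$ lasts $f_i$ steps and incorporates all data received from it by the start of the visit. The sequence may depend on $k$, repeat sensors and be random, but it is independent of the measurements and losses.

List the sensors by their last visit, most recent first, and append those never visited. With this labeling, the lag of sensor $i$ is at least
$$d_i+F_i,\qquad F_i=f_1+\dots+f_i. \tag{3}$$
Visiting $V,V-1,\dots,1$ without pauses attains (3). Let $p_{\rm sch}$ be the least cost of the lags (3) over all orders. No schedule has steady-state error below $p_{\rm sch}$ at any instant. Listing a subset $S$ first shows that $p_{\rm sch}\le p_{\rm sel}$.

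**Problem 1 (Gain from scheduling).** For a given class of networks, find the supremum of $p_{\rm sel}/p_{\rm sch}$.

*Remark 1 (Preprocessing).* In [1], $R_i$, $d_i$ and $f_i$ may all depend on the preprocessing delay $\tau_i$. Our upper bounds for Problem 1 hold for every choice of these delays. They therefore also hold when both sides are optimized over them.

*Remark 2 (Additional sensors).* Under (3), a sensor appended to the list delays no other sensor. The harm from additional sensors observed in [1] thus comes from reading all streams at the start of the batch.

## III. Scalar Analysis

In this section $n=1$, links are reliable, and we exclude the memoryless case $A=0$. Sensor $i$ has precision $\Gamma_i=C_i^TR_i^{-1}C_i$.

A *profile* is a nondecreasing function $J:\{0,1,\dots\}\to[0,\infty)$. Lags $\theta$ give the profile $J(s)=\sum_i\Gamma_i\mathbf 1[s\ge\theta_i]$. In terms of $y=1/\Pi$, recursion (2) reads
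$$y(s)=J(s)+\Omega(y(s+1)),\qquad \Omega(y)=\frac{y}{A^2+Qy}. \tag{4}$$
We write $p(J)$ for the resulting cost.

### A. The Gain from Scheduling

**Theorem 1 (Scalar systems).** *For every scalar system with reliable links, and all $V$, $\Gamma_i$, $d_i$ and $f_i$,*
$$p_{\rm sel}\le e\,p_{\rm sch}.$$
*The constant $e$ cannot be decreased, even for identical sensors. If $|A|\le1$, then $p_{\rm sel}\le\frac94\,p_{\rm sch}$.*

*Proof.* See Appendix A for the bounds and Example 1 for sharpness. ∎

*Example 1 (Homogeneous network).* Let $A^2=e^\alpha$ with $\alpha>0$. We have $\Omega(y)\le e^{-\alpha}y$, with equality in the limit $Q\to0$. For an eventually constant profile, recursion (4) takes finitely many steps from a fixed point. Hence
$$\frac1{p(J)}\le\sum_{s\ge0}J(s)e^{-\alpha s},\quad\text{with equality in the limit }Q\to0. \tag{5}$$
Take $\Gamma_i=d_i=f_i=1$. Since $ke^{-\alpha k}\le1/(e\alpha)$,
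$$\lim_{Q\to0}\frac{p_{\rm sel}}{p_{\rm sch}}=\frac{\sum_{j=1}^Ve^{-\alpha j}}{\max_{k\le V}ke^{-\alpha k}}\ge e\alpha\sum_{j=1}^Ve^{-\alpha j}.$$
The right side tends to $e\alpha/(e^\alpha-1)$ as $V\to\infty$, and then to $e$ as $\alpha\to0$.

### B. Adding Intermediate Outputs

The sensors of [1] run anytime algorithms but report only once per sample. We now remove this restriction as well.

Let $g_i(\tau)$ be the precision of sensor $i$ after $\tau$ steps of preprocessing. It is nondecreasing and vanishes for $\tau\le0$. In [1] it is linear for $\tau\ge0$. Let $p^*$ be the infimum of $p_{\rm sel}$ over all preprocessing delays $\tau_i\ge1$. This is the optimal value of [1, Problem 1].

**Assumption 1.** The communication delays $\tau_{c,i}$ and the fusion times $f_i$ are constants. Given the latest output for a sample, earlier outputs for that sample carry no further information on the state.

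Let every sensor send every intermediate output, with no increase in $\tau_{c,i}$ or $f_i$. For a given order, the profile becomes
$$G(s)=\sum_ig_i(s-\tau_{c,i}-F_i). \tag{6}$$
Let $p_{\rm all}$ be the least value of $p(G)$ over all orders.

A sensor policy that computes its messages causally from these outputs, under the same delays, gives the station no more information. Thus $p_{\rm all}$ is also a lower bound for local filtering, event-triggered transmission and time-varying preprocessing, combined with any fusion schedule.

**Theorem 2 (Concave precision).** *Consider a scalar system with reliable links under Assumption 1. If each $g_i$ is concave on $\{0,1,\dots\}$, then*
$$p^*\le e^2\,p_{\rm all}.$$
*This holds even if the selected sensors must share one preprocessing delay. The constant $e^2$ cannot be decreased, even for identical sensors with linear precision.*

*Proof.* See Appendix B. ∎

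**Theorem 3 (Arbitrary precision).** *Consider a scalar system with $|A|\le1$ and reliable links under Assumption 1. For all nondecreasing $g_i$,*
$$p^*\le(1+\sqrt2)\,p_{\rm all}.$$

*Proof.* See Appendix C. ∎

## IV. Multivariate Analysis

With several states, a slow sensor needed for one direction delays the estimate in all directions. For nonexpansive dynamics, the damage is governed by
$$\kappa=\operatorname{tr}Q/\lambda_{\min}(Q).$$

**Theorem 4 (Nonexpansive systems).** *Let the spectral norm of $A$ be at most one. For arbitrary sensors and reception probabilities,*
$$p_{\rm sel}\le(1+\sqrt\kappa)^2\,p_{\rm sch}.$$
*Conversely, for $A=I$ and every $Q\succ0$ with $n\ge2$, there are networks of two sensors with reliable links for which $p_{\rm sel}/p_{\rm sch}$ tends to $\kappa$.*

*Proof.* See Appendix D. ∎

For isotropic noise, the worst-case gain is therefore $n+O(\sqrt n)$. The next examples show that neither hypothesis of Theorem 1 can be dropped for unstable systems.

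*Example 2 (Two states).* Let $A=\operatorname{diag}(2,1)$ and $Q=I$, with reliable links. Sensor $i$ measures coordinate $i$, with $R_i=d_i=1$, $f_1=1$ and $f_2=f$. A selection with finite cost contains both sensors, so $p_{\rm sel}\ge4^f$. The lags (3) are $2$ and $f+2$, which gives $p_{\rm sch}\le f+O(1)$.

*Example 3 (Packet loss).* Let $n=1$, $A^2=2$ and $Q=1$. Take two sensors with $C_i=R_i=d_i=1$, $\lambda_i=\frac12$ and $f_i=f$. With $j$ sensors, (1) equals
$$\mathcal U_j(X)=\frac{X(2+X)}{2+(j+1)X}.$$
Hence
$$X+1\le2\,\mathcal U_1(X)+1\le X+2,\qquad 2\,\mathcal U_2(X)+1\le\tfrac23X+2 .$$
One sensor alone has infinite cost, so $p_{\rm sel}\ge2^{2f}$. Under (3), the recursion starts from the finite two-sensor fixed point, takes $f$ steps with one sensor, and ends with $f+1$ predictions. Thus $p_{\rm sch}=O(f2^f)$, and the gain is unbounded.

## V. An Index Algorithm for Selection

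We return to the setting of Section III and construct the subset promised by Theorem 1.

Let $y_0=\max\{0,(1-A^2)/Q\}$ be the information available without measurements. Define
$$\mathcal I(J)=\frac1{p(J)}-y_0,\qquad \Delta(L\mid K)=\mathcal I(K+L)-\mathcal I(K).$$
One prediction step acts on the excess information $z=y-y_0$ through
$$\Phi(z)=\Omega(y_0+z)-y_0=\frac z{\mu+\nu z}. \tag{7}$$
Here $(\mu,\nu)=(A^2,Q)$ if $|A|\ge1$, and $(\mu,\nu)=(A^{-2},QA^{-2})$ otherwise. Since $\mu\ge1$ and $\nu>0$, the map $\Phi$ is increasing, concave, subadditive and $1$-Lipschitz on $[0,\infty)$. Its iterates $\Phi^N$ tend to zero uniformly.

Let $D^fJ$ be the profile $J$ delayed by $f$ steps and padded with zeros. We allow each sensor an arbitrary profile $L_i$, which Theorem 2 will need, and write $L_S=\sum_{i\in S}L_i$.

**Algorithm 1 (Index selection)**

*Input:* profiles $L_1,\dots,L_V$ and fusion times $f_1,\dots,f_V$, in a given order.

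1. Compute the marginal gains $c_i=\Delta(L_i\mid L_1+\dots+L_{i-1})$.
2. If $f_i=0$, set $r_i=\infty$. Otherwise, let $r_i\ge0$ solve $r_i=\Phi^{f_i}(r_i+c_i)$.
3. Sort by decreasing $r_i$, and let $S_j$ consist of the first $j$ sensors.
4. Return the set $S\in\{S_1,\dots,S_V\}$ that minimizes $p(D^{f(S)}L_S)$.

The index $r_i$ is the excess information that would be sustained by gaining $c_i$ once every $f_i$ steps. It is the root of a quadratic equation.

**Proposition 1.** *The set returned by Algorithm 1 satisfies*
$$p\big(D^{f(S)}L_S\big)\le e\;p\Big(\sum_iD^{F_i}L_i\Big).$$
*If $|A|\le1$, the factor $e$ can be replaced by $9/4$.*

*Proof.* See Appendix A. ∎

## VI. Conclusions and Future Work

For scalar systems with reliable links, scheduling improves the static formulation of [1] by a worst-case factor of exactly $e$. Under the assumptions of Theorem 2, unlimited reporting raises this to exactly $e^2$. For nonexpansive multivariate systems the worst-case gain is $\kappa+O(\sqrt\kappa)$, so the order of fusion can matter greatly when there are many states or the noise is anisotropic.

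We do not know whether the constants $9/4$ and $1+\sqrt2$ are optimal, nor the correct second-order term in Theorem 4. Multi-rate sensors and schedules that react to packet arrivals are not covered.

## Appendix A: Proof of Proposition 1 and Theorem 1

**Lemma 1.** *For profiles $J,K,K',L$ and integers $f\ge0$:*

1. *$\mathcal I(0)=0$ and $\mathcal I(D^fJ)=\Phi^f(\mathcal I(J))$.*
2. *If $K\le K'$, then $0\le\Delta(L\mid K')\le\Delta(L\mid K)$.*
3. *$\Delta(D^fL\mid K)\le\Phi^f(\Delta(L\mid K))$.*

*Proof.* By (4) and (7), the excess information satisfies $z_J(s)=J(s)+\Phi(z_J(s+1))$. This gives part 1.

For part 2, fix a horizon $T$. The difference $\delta=z_{K+L}-z_K$ satisfies $\delta(T-1)=L(T-1)$ and
$$\delta(s)=L(s)+\Phi\big(z_K(s+1)+\delta(s+1)\big)-\Phi\big(z_K(s+1)\big).$$
The right side increases with $\delta(s+1)$ and, by concavity, decreases with $z_K(s+1)$. Since $z_K\le z_{K'}$, backward induction gives the claim at horizon $T$. Now let $T\to\infty$.

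For part 3 it suffices to take $f=1$. Put $K^+(s)=K(s+1)$, so that $K^+\ge K$. By subadditivity and part 2,
$$\Delta(DL\mid K)=\Phi(\mathcal I(K^++L))-\Phi(\mathcal I(K^+))\le\Phi(\Delta(L\mid K^+))\le\Phi(\Delta(L\mid K)).\qquad∎$$

We now prove Proposition 1. We may assume that some $L_i$ is nonzero.

**Step 1: reduction to additive gains.** Let $K_i=L_1+\dots+L_i$. Adding the elements of a set $S$ in increasing order and using Lemma 1(2) gives
$$c(S):=\sum_{i\in S}c_i\le\mathcal I(L_S). \tag{8}$$
With $F_0=0$, define
$$M_i=\sum_{j>i}D^{F_j-F_i}L_j,\qquad Z_i=\Delta(M_i\mid K_i).$$
Then $Z_V=0$, and $Z_0=\mathcal I(\sum_iD^{F_i}L_i)$ is the quantity to be bounded. Since $M_{i-1}=D^{f_i}(L_i+M_i)$, Lemma 1(3) gives
$$Z_{i-1}\le\Phi^{f_i}\big(\Delta(L_i+M_i\mid K_{i-1})\big)=\Phi^{f_i}(Z_i+c_i). \tag{9}$$

**Step 2: a bound for every threshold.** Put $\alpha=\ln\mu$ and $\beta=\nu\alpha/(\mu-1)$, with $\beta=\nu$ if $\mu=1$. For $r>0$, let $B_t(r)$ solve
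$$\dot B=h(B):=\alpha B+\beta B^2,\qquad B_0=r,$$
with $B_t(r)=\infty$ from the blow-up time on. Solving the linear equation for $1/B$ shows that, for integer $f\ge0$ and finite $z\ge0$,
$$\Phi^f(z)\le r\iff z\le B_f(r), \tag{10}$$
and that $\Phi^f(B_f(r))=r$ whenever $B_f(r)$ is finite.

Let $b_i(r)=B_{f_i}(r)-r$, so that $b_i(r)\ge f_ih(r)$. For $f_i\ge1$, this function increases strictly from $0$ to $\infty$ on the interval where it is finite, and $b_i(r_i)=c_i$. For $f_i=0$ it vanishes. In both cases,
$$c_i\ge b_i(r)\ \text{ if }r\le r_i,\qquad c_i\le b_i(r)\ \text{ if }r\ge r_i. \tag{11}$$
By (9), (10) and the Lipschitz property,
$$(Z_{i-1}-r)_+\le\big(Z_i+c_i-B_{f_i}(r)\big)_+\le(Z_i-r)_++\big(c_i-b_i(r)\big)_+ .$$
Summing over $i$ yields
$$Z_0\le r+\sum_i\big(c_i-b_i(r)\big)_+\qquad\text{for all }r>0. \tag{12}$$

**Step 3: choice of the threshold.** The right side of (12) is unchanged by permuting the pairs $(c_i,f_i)$. Relabel them so that $r_1\ge\dots\ge r_V$, and put $x_j=f(S_j)$, with $S_0=\emptyset$.

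Let $I^*>0$ be the excess information of the selection returned by the algorithm, and let $\Psi(t)=B_t(I^*)$. Where finite, $\Psi$ is increasing and convex, with $\Psi'=h(\Psi)$. Lemma 1(1) gives $\Phi^{x_j}(\mathcal I(L_{S_j}))\le I^*$. By (8) and (10),
$$c(S_j)\le\Psi(x_j)\qquad\text{for all }j. \tag{13}$$
We claim that some $t\ge0$ with $\Psi(t)<\infty$ satisfies
$$Z_0\le2\Psi(t)-t\Psi'(t). \tag{14}$$

If $r_1\le\Psi(0)$, take $t=0$ and use (12) with $r=\Psi(0)$.

Otherwise, let $j$ be the largest index with $r_j>\Psi(x_{j-1})$. If $j<V$, then $r_{j+1}\le\Psi(x_j)$. Moreover, $\Psi(x_j)$ is finite. This is immediate if $f_j=0$, and otherwise $\Psi(x_j)\le B_{f_j}(r_j)=r_j+c_j$. There are two cases.

*Case $r_j\ge\Psi(x_j)$.* Take $t=x_j$ and $r=\Psi(t)$. By (11)–(13),
$$Z_0\le r+c(S_j)-x_jh(r)\le2\Psi(t)-t\Psi'(t).$$

*Case $r_j<\Psi(x_j)$.* Take $r=r_j=\Psi(t)$, where $x_{j-1}<t<x_j$. Then $c_j=\Psi(t+f_j)-\Psi(t)$. The interval $[x_j,t+f_j]$ has length $t-x_{j-1}$ and lies to the right of $t$. By (13) and convexity,
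$$c(S_{j-1})\le\Psi(x_j)-\Psi(t+f_j)+\Psi(t)\le\Psi(t)-(t-x_{j-1})\Psi'(t).$$
By (11) and (12), $Z_0\le r+c(S_{j-1})-x_{j-1}h(r)$, and (14) follows.

**Step 4: the constants.** Put $Y=y_0+\Psi$ and $u=tY'(t)/Y(t)$. The ratio to be bounded is $(y_0+Z_0)/Y(0)$. By (14),
$$0\le y_0+Z_0\le Y(t)(2-u),$$
so $0\le u\le2$.

If $|A|\ge1$, then $y_0=0$ and $(\ln Y)'=\alpha+\beta Y$ is increasing. Hence $Y(t)\le e^uY(0)$, and the ratio is at most $e^u(2-u)\le e$.

If $|A|\le1$, then $y_0=\alpha/\beta$, and $(1/Y)'=-\beta(1-y_0/Y)$ is nonincreasing. Concavity of $1/Y$ gives $1/Y(0)\le(1+u)/Y(t)$. The ratio is therefore at most $(1+u)(2-u)\le9/4$.

This proves Proposition 1. The bounds in Theorem 1 follow by taking $L_i(s)=\Gamma_i\mathbf 1[s\ge d_i]$ and an optimal order. ∎

## Appendix B: Proof of Theorem 2

We apply Proposition 1 twice, first to the steps of preprocessing and then to the sensors.

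Fix an optimal order. Let $G_N$ be the profile (6) with $g_i(\tau)$ replaced by $g_i(\min\{\tau,N\})$. Then
$$G_N=\sum_{l=1}^ND^lL_l,\qquad L_l(s)=\sum_i\big(g_i(l)-g_i(l-1)\big)\,\mathbf 1[s\ge\tau_{c,i}+F_i].$$
Proposition 1 with unit fusion times gives a set $R\subseteq\{1,\dots,N\}$, of size $\tau\ge1$, such that $p(D^\tau L_R)\le e\,p(G_N)$.

By concavity, any $\tau$ distinct increments of $g_i$ sum to at most $g_i(\tau)$. Hence
$$D^\tau L_R\le\sum_iD^{F_i}L_i',\qquad L_i'(s)=g_i(\tau)\,\mathbf 1[s\ge\tau+\tau_{c,i}].$$
The profile $L_i'$ describes sensor $i$ with preprocessing delay $\tau$. A second application of Proposition 1 gives a static selection with this common delay and cost at most $e^2p(G_N)$.

Finally, $G-G_N$ is a profile delayed by $N$ steps. Lemma 1(3) gives $0\le\mathcal I(G)-\mathcal I(G_N)\le\sup\Phi^N$, which tends to zero. This proves the bound.

For sharpness, take $A^2=e^\alpha>1$, $g_i(\tau)=\tau$ and $\tau_{c,i}=f_i=1$. Put $W=\sum_{s\ge1}e^{-\alpha s}$. By (5), every static selection, with arbitrary preprocessing delays, has inverse cost at most
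$$We^{-\alpha|S|}\sum_{i\in S}\tau_ie^{-\alpha\tau_i}\le\frac W{(e\alpha)^2}.$$
Also by (5),
$$\liminf_{Q\to0}\frac1{p_{\rm all}}\ge\lim_{Q\to0}\frac1{p(G_V)}=W\Big(\sum_{j=1}^Ve^{-\alpha j}\Big)^2 .$$
Letting $V\to\infty$ and then $\alpha\to0$ brings $p^*/p_{\rm all}$ arbitrarily close to $e^2$. ∎

## Appendix C: Proof of Theorem 3

Assume that some $g_i$ is nonzero, and let $G$ be the profile (6) of an optimal order. Define real numbers $u_s$ by
$$u_0=p^*,\qquad u_s=A^4u_{s+1}+(1+A^2)Q .$$
Thus $2s$ prediction steps map $u_s$ to $p^*$. We have $u_s\le0$ for all large $s$. This is clear for $|A|=1$, and for $|A|<1$ it follows from $p^*<Q/(1-A^2)$.

We first show that
$$G(s)\le\frac Q{u_s(u_s+Q)}\qquad\text{whenever }u_s>0. \tag{15}$$
Suppose $G(s)>0$. Select the sensors with $\tau_i:=s-\tau_{c,i}-F_i\ge1$, and give them these preprocessing delays. Their fusion times sum to at most $s$, so all their lags are at most $2s$. This selection dominates the profile that jumps from $0$ to $G(s)$ at age $2s$.

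Let $v$ be the variance of the latter profile at age $2s$. Its cost is at least $p^*$, so $v\ge u_s$. The fixed-point equation gives
$$G(s)=\frac1v-\frac1{A^2v+Q}\le\frac Q{v(v+Q)},$$
which proves (15).

Let $\rho=1+\sqrt2$, and let $\Pi(s)$ be the variances for $G$. We prove $\rho\Pi(s)\ge u_s$ by backward induction. This is trivial when $u_s\le0$. Otherwise, the induction hypothesis and $A^2\le1$ give
$$\rho\big(A^2\Pi(s+1)+Q\big)\ge A^4u_{s+1}+\rho Q\ge u_s+(\rho-2)Q .$$
By (4) and (15),
$$\frac1{\Pi(s)}\le\frac Q{u_s(u_s+Q)}+\frac\rho{u_s+(\rho-2)Q}\le\frac\rho{u_s}.$$
The last inequality uses $\rho(\rho-2)=1$ and $0<\rho-2<1$. The case $s=0$ is the theorem. ∎

## Appendix D: Proof of Theorem 4

**Upper bound.** Assume $p=p_{\rm sch}<\infty$, and let $\theta$ be the lags (3) of an optimal order. Write $q=\lambda_{\min}(Q)$.

For any lags and any horizon, $\Pi(s)\preceq\Pi(0)$. Indeed, $\Pi(s)$ is the age-zero covariance for smaller lags and a shorter horizon. In particular, all steady-state covariances for $\theta$ are finite.

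Freeze the gains in (1) at their optimal steady-state values for each age. Let $\mathcal H_t$ map the covariance just before the update at age $t$ to the covariance at age zero, using these gains. Then
$$\mathcal H_t(X)=\mathcal H_t(0)+\mathcal L_t(X),$$
where $\mathcal L_t$ is linear and preserves positive semidefiniteness. Every prediction adds $Q$, so $\Pi(0)\succeq\mathcal H_t(Q)$ and $\mathcal H_{t+1}(0)\succeq\mathcal H_t(Q)$. Hence, for every $m$,
$$\Pi(0)\succeq\sum_{t=0}^m\mathcal L_t(Q)\succeq q\sum_{t=0}^m\mathcal L_t(I).$$
Fix $x>1$ and take $m=\lfloor xp/q\rfloor$. Taking traces, we find $t\le xp/q$ with $\operatorname{tr}\mathcal L_t(I)\le1/x$.

Let $S=\{i:\theta_i\le t\}$. By (3), $f(S)\le t$. Let $Z_T$ be the age-zero covariance at horizon $T>t$ when only the sensors in $S$ are used, with their lags $\theta_i$.

In this reduced network, the covariance at age $t+1$ is at most $Z_T$. At ages up to $t$ no sensor has been removed, so the frozen gains are admissible in (1). Using $\|A\|\le1$,
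$$Z_T\preceq\mathcal H_t(AZ_TA^T+Q)\preceq\Pi(0)+(\operatorname{tr}Z_T)\,\mathcal L_t(I).$$
It follows that $\operatorname{tr}Z_T\le px/(x-1)$ for every $T>t$.

The static selection $S$ has lags $d_i+f(S)\le\theta_i+t$. Increasing all lags by $t$ adds $t$ prediction steps, and each raises the trace by at most $\operatorname{tr}Q$. Therefore
$$p_{\rm sel}\le\frac{px}{x-1}+t\operatorname{tr}Q\le p\Big(\frac x{x-1}+\kappa x\Big).$$
The choice $x=1+\kappa^{-1/2}$ gives $(1+\sqrt\kappa)^2p$.

**Lower bound.** Let $A=I$, and let $v$ be a unit eigenvector of $Q$ with eigenvalue $q$. Sensor 1 measures the projection of the state onto $v^\perp$, and sensor 2 measures its component along $v$. Both have identity noise covariance, $d_i=1$ and reliable links. Set $f_1=1$ and $f_2=f$.

Both sensors are needed for a finite cost, so $p_{\rm sel}=f\operatorname{tr}Q+O(1)$. The two components are independent, and fusing sensor 1 last gives cost $fq+O(1)$. This is optimal up to $O(1)$, since sensor 2 always has lag at least $f$. The ratio tends to $\kappa$ as $f\to\infty$. ∎
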